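\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BE}{\mathbb E}
\newcommand{\mP}{\mathcal P}
\newcommand{\wk}{\mathsf w}
\newcommand{\Nr}{N_{\mathrm{row}}}
\newcommand{\Nc}{N_{\mathrm{col}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newdefinition{defn}[thm]{Definition}

\begin{document}
\begin{frontmatter}

\title{An Exact Overfitting Law for Kernel Analog Forecasting with Long Delay Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel analog forecasting (KAF) is commonly trained on overlapping delay windows cut from a single time series. We determine its limit when the number of delays $q$ grows together with the number of samples, $n=q^{\kappa+o(1)}$, where $\kappa>1$ is not an integer. The kernel is Gaussian, the dynamics is exponentially mixing of all orders, and the observed signal has positive spectral density. The limit holds almost surely, for every square-integrable response, and uniformly over all numbers $\ell$ of eigenfunctions from order $q^{\lfloor\kappa\rfloor}$ up to $n$. If $\ell=o(n)$, it is the best polynomial predictor of degree $\lfloor\kappa\rfloor$. If $\ell/n$ has a positive limit, the forecast still converges, but it acquires a deterministic bias. The bias is expressed through a function $g(U)$ of the Koopman operator, with $g$ given explicitly by the autocorrelation of the signal. For one-step prediction, interpolating the data multiplies the mean square error by exactly the ratio of the arithmetic mean of $g$ to its geometric mean. This ratio exceeds one unless the signal is uncorrelated, in contrast to the benign overfitting found for independent samples. Ridge regression and Markov-normalized kernels are also covered, and the results are worked out for a baker's map and the logistic map.
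\end{abstract}

\end{frontmatter}

\section{Introduction}

Analog forecasting predicts the future of a system from those episodes in its history that resemble the present \cite{Lorenz69}. When only part of the state is observed, resemblance is usually judged over a window of $q$ consecutive observations. Kernel analog forecasting (KAF) \cite{ZG16} measures it with a kernel, and regresses the response on the leading $\ell$ eigenvectors of the kernel matrix of $n$ training windows. The forecaster thus has to choose both $q$ and $\ell$ for a record of given length.

Alexander and Giannakis \cite{AG20} proved that for fixed $q$ the KAF forecast tends to the conditional expectation of the response if first $n\to\infty$ and then $\ell\to\infty$. They also pointed out two ways in which skill can be lost outside that limit. First, at fixed $n$ the error eventually rises with $\ell$. Second, if $q\to\infty$ after $n\to\infty$, the kernel integral operator annihilates the continuous spectral subspace of the Koopman operator \cite{DG19}, so that long windows may be harmful. A population-level example of such harm appears in \cite[Appendix~A.7]{Guha26}. These observations lead to a question that does not seem to have been asked: \emph{when the window grows with the record, what function does KAF compute, and how does that function change as $\ell$ increases to $n$?}

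For independent samples, kernel regression in growing dimension is well studied, beginning with El Karoui's linearization of kernel matrices \cite{ElK10}. The closest result to ours is that of Ghorbani, Mei, Misiakiewicz, and Montanari \cite{GMMM21}, extended in \cite{MMM22}. With $q^\kappa$ independent uniform points on a sphere in $\BR^q$, and $\kappa$ not an integer, kernel ridge regression converges to the orthogonal projection onto polynomials of degree $\lfloor\kappa\rfloor$. The higher-degree part of the kernel matrix acts as a multiple of the identity, and for that reason even interpolation does no harm. For independent anisotropic data there are degree bounds of $\lfloor2\kappa\rfloor$ in general \cite{DWY21} and $\lfloor4\kappa/3\rfloor$ in the Gaussian case \cite{KRM25}, as well as precise results for $\kappa=2$ \cite{PWZ24} and for power-law Gaussian data \cite{WL25}. Linear ridge regression with correlated samples is analyzed in \cite{AZP24}, for Gaussian data with separable covariance and noise independent of the covariates. Delay windows of a deterministic system fit none of these settings. Consecutive windows share $q-1$ observations, their coordinates may obey exact polynomial relations, and the response of one sample reappears among the covariates of later ones.

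We answer the question for $n=q^{\kappa+o(1)}$, with $\kappa>1$ not an integer. The higher-degree part of the kernel matrix turns out to be a Toeplitz matrix in training time, with an explicit symbol $g$. In the limit it becomes the function $g(U)$ of the Koopman operator, and the spectral resolution of a compression of $g(U)$ describes the whole path of forecasts indexed by $\ell/n$ (Theorem~\ref{thmMain}). The path starts at the orthogonal projection onto polynomials of degree $\lfloor\kappa\rfloor$ in the past of the signal, and ends at an \emph{oblique} projection onto the same space. The rising branch of the error curve is therefore due to bias alone: almost every training trajectory yields the same wrong forecast. For one-step prediction, the errors at the two ends of the path differ by the factor
\[
\Big(\int g\,\frac{d\theta}{2\pi}\Big)\Big/\exp\Big(\int\log g\,\frac{d\theta}{2\pi}\Big),
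\]
which can be arbitrarily large (Theorem~\ref{thmOneStep} and Section~\ref{secBaker}). The underlying reason is that kernel interpolation implicitly performs generalized least squares. That procedure has long been known to be inconsistent when regressors depend on past errors \cite{HH80,HS83}. Here the weighting is imposed by the kernel itself, and we compute its effect exactly.

Section~\ref{secSetup} fixes the setting and defines the limiting forecasts. Section~\ref{secError} proves the two theorems from two random matrix estimates. Section~\ref{secExt} treats ridge regression and non-symmetric kernels, Section~\ref{secApps} gives two examples, and Section~\ref{secConc} discusses the scope of the results. The random matrix estimates are proved in \ref{app}.

\section{KAF with delay-coordinate kernels}\label{secSetup}

\subsection{Dynamical setting}

Let $\Phi$ be an invertible, measure-preserving map of a probability space $(\Omega,\mathcal F,\mu)$, such as the time-$\Delta t$ map of a flow, and let $Uh=h\circ\Phi$ be its Koopman operator. Observables are real, and $L^2(\mu)$ is complexified where spectral theory requires it. We write $\|\cdot\|$ for $L^2(\mu)$ and operator norms, $|\cdot|$ for Euclidean norms, and $\BE$ for integration with respect to $\mu$.

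The signal is a bounded observable $X:\Omega\to\BR$, normalized to have mean zero and variance one. Put $x_t=U^tX$. The delay-coordinate map, autocorrelation, and spectral density are
\[
X_q=(x_0,x_{-1},\ldots,x_{-q+1}),\qquad \rho(s)=\BE[x_0x_s],\qquad S(\theta)=\sum_{s\in\BZ}\rho(s)e^{is\theta}.
\]

\paragraph*{Standing assumptions} All limits are taken as $q\to\infty$, under the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item There is a dense subspace $\mathcal A\subset L^2(\mu)$ of bounded observables, containing $X$, such that for any $h_1,\ldots,h_r\in\mathcal A$ the joint cumulants satisfy
\[
|\cum(U^{t_1}h_1,\ldots,U^{t_r}h_r)|\le Ce^{-c(\max_it_i-\min_it_i)},
\]
with $C,c>0$ depending on $h_1,\ldots,h_r$.
\item The spectral density $S$ is strictly positive.
\item The sample size $n=n(q)$ satisfies $\log n/\log q\to\kappa$, where $d<\kappa<d+1$ for an integer $d\ge1$.
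\end{enumerate}
Condition (A1) implies mixing. By splitting the times at their largest gap, one sees that it holds whenever products of observables from $\mathcal A$ decorrelate exponentially across a gap. This is the case for H\"older observables and Gibbs measures on mixing subshifts of finite type, and hence on mixing hyperbolic attractors of diffeomorphisms \cite{Bowen75}. No further nondegeneracy of the law of $X_q$ is required. In particular, its support may have a fixed dimension.

\subsection{Empirical target function}

We use the Gaussian delay kernel of \cite[Section~5.3]{AG20}, with fixed bandwidth $\epsilon>0$, viewed as a function on $\Omega\times\Omega$:
\[
k(\omega,\omega')=e^{\beta}\exp\Big(-\frac{|X_q(\omega)-X_q(\omega')|^2}{q\epsilon}\Big),\qquad\beta=\frac2\epsilon .
\]
The constant $e^\beta$ has no effect on KAF. The training states are $\omega_t=\Phi^t(\omega_0)$, $1\le t\le n$, and ``almost surely'' refers to $\omega_0\sim\mu$. We write $\iota_nZ=(Z(\omega_t))_{t=1}^n$ for the samples of an observable, and $\|v\|_n=|v|/\sqrt n$ for $v\in\BR^n$.

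Let $\bm K=[k(\omega_s,\omega_t)]$ have eigenvalues $\lambda_1(\bm K)\ge\cdots\ge\lambda_n(\bm K)$, and let $\bm P_\ell$ project onto its leading $\ell$ eigenvectors, with ties broken arbitrarily. We will see that $\bm K$ is almost surely invertible for large $q$. The Nystr\"om extension operator is then
\[
T_n:(\BR^n,\|\cdot\|_n)\to L^2(\mu),\qquad T_nv=\sum_{t=1}^n(\bm K^{-1}v)_t\,k(\cdot,\omega_t).
\]
For a response $Y\in L^2(\mu)$ and a lead time $\tau\in\mathbb N_0$, the KAF target function of \cite{AG20}, pulled back to $\Omega$, is
\[
f_{\tau,\ell,n}=T_n\bm P_\ell\,\bm y_\tau,\qquad \bm y_\tau=(Y(\omega_{1+\tau}),\ldots,Y(\omega_n),0,\ldots,0).
\]

\subsection{Limiting forecasts}

Let $\mP\subset L^2(\mu)$ be the closure of the polynomials of degree at most $d$ in $x_0,x_{-1},\ldots$, let $\Pi$ be the orthogonal projection onto $\mP$, and let $\Pi^\perp=I-\Pi$. Then $\Pi U^\tau Y$ is the best predictor of degree $d$ in the sense of Masani and Wiener \cite{MW59}. For $d=1$ it is the classical linear predictor.

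\begin{defn}[remainder symbol]
Let $e_d(z)=\sum_{m>d}z^m/m!$. The remainder symbol and the associated operators are
\[
g(\theta)=\sum_{s\in\BZ}e_d(\beta\rho(s))e^{is\theta},\qquad
g(U)=\sum_{s\in\BZ}e_d(\beta\rho(s))U^s,\qquad
B=\Pi^\perp g(U)\big|_{\mP^\perp}.
\]
We denote by $g^*:[0,1]\to[\min g,\max g]$ the continuous decreasing rearrangement of $g$ with respect to $d\theta/2\pi$.
\end{defn}

The function $g$ is even, and it is real-analytic by (A1). In terms of convolution powers, $g=\sum_{m>d}\beta^mS^{*m}/m!$, so that $g\ge e_d(\beta)\min S>0$. Hence $B$ is self-adjoint and invertible, with spectrum in $[\min g,\max g]$. The only real zero of $e_d$ is $0$, by Taylor's formula. Thus $g$ is constant if and only if the signal is \emph{uncorrelated}, meaning that $\rho(s)=0$ for all $s\ne0$.

\begin{defn}[limiting forecast operator]
For $\alpha\in[0,1]$, define $F_\alpha:L^2(\mu)\to\mP$ by
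\begin{equation}\label{eqF}
F_\alpha=\Pi-\Pi\,g(U)\,B^{-1}\,1_{(g^*(\alpha),\infty)}(B)\,\Pi^\perp .
\end{equation}
\end{defn}

The following is the analog of a theorem of Hartman and Wintner on Toeplitz operators \cite{HW54}.

\begin{lem}\label{lemNoEig}
If $g$ is not constant, then $B$ has no eigenvalues.
\end{lem}

\begin{proof}
Since $U^{-1}\mP\subseteq\mP$, we have $U\mP^\perp\subseteq\mP^\perp$. If $BW=\lambda W$, then $(g(U)-\lambda)W$ lies in $\mP$, so it is orthogonal to $U^jW$ for all $j\ge0$. Let $\nu$ be the spectral measure of $W$ for $U$. The real measure $(g-\lambda)\nu$ has vanishing Fourier coefficients on a half-line including $0$, and is therefore zero. So $\nu$ is carried by the finite set $\{g=\lambda\}$. But $W\perp1$ and $\Phi$ is mixing, so $\nu$ has no atoms. Hence $W=0$.
\end{proof}

If $g$ is constant, then $F_\alpha=\Pi$ for every $\alpha$. In either case $\alpha\mapsto F_\alpha$ is strongly continuous, and
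\begin{equation}\label{eqEnds}
F_0=\Pi,\qquad F_1=\Pi-\Pi g(U)B^{-1}\Pi^\perp,\qquad F_\alpha=F_1\big(I-1_{[0,g^*(\alpha)]}(B)\Pi^\perp\big).
\end{equation}
The operator $F_1$ is the oblique projection onto $\mP$ along $g(U)\mP^\perp$.

\section{Error analysis in the long-window limit}\label{secError}

We first replace $T_n$ by a generalized least squares operator, and then find the limit of that operator. Spectral truncation is added in Section~\ref{secTrunc}, which ends with the main theorem.

\subsection{Reduction to generalized least squares}

For $\bm i=(i_1,\ldots,i_j)\in\BZ^j$, the Wick product of $x_{i_1},\ldots,x_{i_j}$ is the polynomial
\begin{equation}\label{eqWick}
\wk(\bm i)=\frac{\partial^j}{\partial a_{i_1}\cdots\partial a_{i_j}}\,\frac{e^{\sum a_ix_i}}{\BE\, e^{\sum a_ix_i}}\,\Big|_{a=0}.
\end{equation}
It equals $x_{i_1}\cdots x_{i_j}$ plus terms of lower degree, and has mean zero if $j\ge1$. With $\mathcal I=\{0,\ldots,q-1\}$, define the vector-valued observables
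\[
\psi_0=1,\qquad \psi_j=\Big(\frac{\beta^j}{j!\,q^j}\Big)^{1/2}\big(\wk(-\bm u)\big)_{\bm u\in\mathcal I^j},\qquad \psi=(\psi_0,\ldots,\psi_d).
\]
Let $\bm\Psi_j$ and $\bm\Psi$ be the matrices whose $t$-th rows are $\psi_j(\omega_t)$ and $\psi(\omega_t)$. The functions $\psi\cdot a$ are exactly the polynomials of degree at most $d$ in $X_q$, so the rank of $\bm\Psi$ is at most
\[
\ell_q=\binom{q+d}{d}=o(n).
\]
Finally, put
\[
\bm R=[e_d(\beta\rho(s-t))]_{s,t=1}^n,\qquad \bm K_0=\bm\Psi\bm\Psi^\top+\bm R,\qquad \bm Q=\big(n\,\BE[\psi\psi^\top]+\bm I\big)^{-1/2}.
\]
The Toeplitz matrix $\bm R$ has symbol $g$, so its spectrum lies in $[\min g,\max g]$. The next two propositions are proved in \ref{appSampling} and \ref{appKernel}.

\begin{prop}[sampling of polynomials]\label{propSampling}
Almost surely, and uniformly in $a$,
\begin{equation}\label{eqNormEq}
|\bm\Psi a|^2+|a|^2=(1+o(1))\,|\bm Q^{-1}a|^2=(1+o(1))\big(n\|\psi\cdot a\|^2+|a|^2\big).
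\end{equation}
Moreover, for each $W\in\mP^\perp$ we have $|\bm Q\bm\Psi^\top\iota_nW|=o(\sqrt n)$ almost surely.
\end{prop}

\begin{prop}[structure of the kernel]\label{propKernel}
Define $T_n^0v=\psi\cdot\bm\Psi^\top\bm K_0^{-1}v$. Almost surely, $\bm K$ is invertible for large $q$, and
\[
\|\bm K^{-1}-\bm K_0^{-1}\|\to0,\qquad \sup_{\|v\|_n\le1}\|T_nv-T^0_nv\|\to0 .
\]
\end{prop}

The vector $a=\bm\Psi^\top\bm K_0^{-1}v$ minimizes $(v-\bm\Psi a)^\top\bm R^{-1}(v-\bm\Psi a)+|a|^2$. Thus $T_n^0$ fits a polynomial as if the residuals had covariance $\bm R$. With $c=\bm K_0^{-1}v$ we have $\bm\Psi a=v-\bm Rc$ and $|a|^2=c\cdot\bm\Psi a$, so \eqref{eqNormEq} gives
\begin{equation}\label{eqBound}
\|T_n^0v\|^2\le C\,\|v\|_n\,\|v-\bm R\bm K_0^{-1}v\|_n .
\end{equation}
In particular, $T_n^0$ and $T_n$ are almost surely bounded, uniformly for large $q$.

\subsection{Limit of the Nystr\"om extension}

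For each $Z\in L^2(\mu)$, the ergodic theorem gives $\|\iota_nZ\|_n\to\|Z\|$ almost surely. Linear limit relations involving uniformly bounded operators therefore extend from a dense set of observables to every observable. The exceptional null set may depend on the observable, but only countably many observables will be needed for a given response.

The ergodic theorem also gives $Z(\omega_{n+s})=o(\sqrt n)$ for each fixed $s$. Hence shifting the entries of $\iota_nZ$ by $s$ places and padding with zeros yields $\iota_nU^sZ$, up to an error tending to zero in $\|\cdot\|_n$. Since the Fourier coefficients of $g$ are summable, it follows that almost surely
\begin{equation}\label{eqShift}
\|\bm y_\tau-\iota_nU^\tau Y\|_n\to0,\qquad \|\bm R\,\iota_nZ-\iota_ng(U)Z\|_n\to0 .
\end{equation}

\begin{lem}\label{lemLimit}
Let $Z\in L^2(\mu)$ and $\chi\in C_0([0,\infty))$. Almost surely,
\[
\|T_n\iota_nZ-F_1Z\|\to0,\qquad \|\chi(\bm K)\iota_nZ-\iota_n\chi(B)\Pi^\perp Z\|_n\to0 .
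\]
\end{lem}

\begin{proof}
The functions $1/(\lambda+\eta)$, $\eta>0$, span a dense subspace of $C_0([0,\infty))$. Proposition~\ref{propKernel} implies $\|(\bm K+\eta)^{-1}-(\bm K_0+\eta)^{-1}\|\to0$. It therefore suffices to prove, for $\eta\ge0$, that
\begin{equation}\label{eqGoal}
\|(\bm K_0+\eta)^{-1}\iota_nZ-\iota_nW\|_n\to0,\qquad W=(B+\eta)^{-1}\Pi^\perp Z,
\end{equation}
and that $T_n^0\iota_nZ\to F_1Z$. We have $Z=p+(g(U)+\eta)W$ with $p\in\mP$, and we treat the two summands separately.

By density, we may take $p$ to be a fixed polynomial. For large $q$ it equals $\psi\cdot b$, with $|b|^2\le Cq^d=o(n)$. Since $\|(\bm K_0+\eta)^{-1/2}\bm\Psi\|\le1$, the vector $c=(\bm K_0+\eta)^{-1}\bm\Psi b$ is $o(\sqrt n)$. This is \eqref{eqGoal} for $p$. When $\eta=0$, the vector $a=\bm\Psi^\top c$ satisfies $|a|\le|b|$ and $\bm\Psi(b-a)=\bm Rc$. By \eqref{eqNormEq}, $T_n^0\iota_np=\psi\cdot a\to p=F_1p$.

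For the second summand, put $w=\iota_nW$ and $\bm R_\eta=\bm R+\eta$. By \eqref{eqShift} its sample vector may be replaced by $\bm R_\eta w$. Let $c=(\bm K_0+\eta)^{-1}\bm R_\eta w$ and $a=\bm\Psi^\top c$. Then $w-c=\bm R_\eta^{-1}\bm\Psi a$. Taking the inner product with $\bm\Psi a$ gives
\[
|a|^2+\bm\Psi a\cdot\bm R_\eta^{-1}\bm\Psi a=w\cdot\bm\Psi a\le|\bm Q\bm\Psi^\top w|\,|\bm Q^{-1}a| .
\]
By \eqref{eqNormEq}, the left side is at least a constant times $|\bm Q^{-1}a|^2$. Proposition~\ref{propSampling} thus gives $|\bm Q^{-1}a|=o(\sqrt n)$, and so $|\bm\Psi a|=o(\sqrt n)$. Hence $\|w-c\|_n\to0$, which is \eqref{eqGoal}. When $\eta=0$ we also obtain $T_n^0\bm Rw=\psi\cdot a\to0=F_1g(U)W$.
\end{proof}

\subsection{Spectral truncation}\label{secTrunc}

Szeg\H o's theorem \cite{GS58} states that the eigenvalues of $\bm R$ are asymptotically distributed as the values of $g$. They lie in the range of $g$, and $g^*$ is continuous, so $\max_i|\lambda_i(\bm R)-g^*(i/n)|\to0$. By interlacing, $\lambda_i(\bm R)\le\lambda_i(\bm K_0)\le\lambda_{i-\ell_q}(\bm R)$ for $i>\ell_q$. Weyl's inequality for $\bm K^{-1}$ and $\bm K_0^{-1}$ then yields
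\begin{equation}\label{eqEig}
\max_{\ell_q<i\le n}|\lambda_i(\bm K)-g^*(i/n)|\to0\quad\text{almost surely}.
\end{equation}

Fix $Z=U^\tau Y$. By \eqref{eqShift} and the boundedness of $T_n$, we may replace $f_{\tau,\ell,n}$ by $T_n\bm P_\ell\iota_nZ$, uniformly in $\ell$. We claim that its distance from $F_{\ell/n}Z$ tends to zero uniformly for $\ell_q\le\ell\le n$. By compactness and the continuity of $F_\alpha$, it is enough to prove convergence to $F_\alpha Z$ along any subsequence on which $\ell/n\to\alpha$, outside a null set that does not depend on the subsequence.

\paragraph*{Correlated signals} Suppose that $g$ is not constant, and let $\lambda=g^*(\alpha)$. Given $\delta>0$, choose continuous, piecewise linear cutoffs $0\le\chi_-\le\chi_+\le1$ with rational vertices, such that $\chi_-$ is supported in $[0,\lambda)$, $\chi_+=1$ on a neighborhood of $[0,\lambda]$, and $\chi_+-\chi_-$ is supported within distance $\delta$ of $\lambda$. There are countably many such cutoffs. By \eqref{eqEig}, for large $q$ we have
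\[
\chi_-(\bm K)\preceq\bm I-\bm P_\ell\preceq\chi_+(\bm K),
\]
and these three matrices commute. Lemma~\ref{lemLimit} therefore gives
\[
\limsup\big\|\bm P_\ell\iota_nZ-\iota_n\big(Z-\chi_-(B)\Pi^\perp Z\big)\big\|_n\le\|(\chi_+-\chi_-)(B)\Pi^\perp Z\| .
\]
The same lemma shows that $T_n\iota_n(Z-\chi_-(B)\Pi^\perp Z)\to F_1(Z-\chi_-(B)\Pi^\perp Z)$. As $\delta\to0$, Lemma~\ref{lemNoEig} makes the right side of the last display tend to zero, and makes $\chi_-(B)$ tend strongly to $1_{[0,\lambda]}(B)$. By \eqref{eqEnds}, $T_n\bm P_\ell\iota_nZ\to F_\alpha Z$.

\paragraph*{Uncorrelated signals} If $g$ is constant, then $\bm R=g\bm I$. By \eqref{eqEig} and Proposition~\ref{propKernel}, the discarded vector $v=(\bm I-\bm P_\ell)\iota_nZ$ satisfies $\|v-\bm R\bm K_0^{-1}v\|_n\to0$. So $T_nv\to0$ by \eqref{eqBound}, and $T_n\bm P_\ell\iota_nZ\to F_1Z=F_\alpha Z$.

\medskip
The claim is proved. Note also that $T_n^0$ takes values in $\mP$, so that $\|\Pi^\perp T_n\|\to0$. Altogether, we have established the following.

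\begin{thm}[long-window limit of KAF]\label{thmMain}
Assume (A1)--(A3). For every $Y\in L^2(\mu)$ and $\tau\in\mathbb N_0$, almost surely,
\[
\max_{\ell_q\le\ell\le n}\big\|f_{\tau,\ell,n}-F_{\ell/n}U^\tau Y\big\|\to0
\qquad\text{and}\qquad
\max_{1\le\ell\le n}\big\|\Pi^\perp f_{\tau,\ell,n}\big\|\to0,
\]
where $F_\alpha$ is given by \eqref{eqF}. In particular, if $\ell\ge\ell_q$ and $\ell/n\to\alpha$, then
\begin{equation}\label{eqMSE}
\|f_{\tau,\ell,n}-U^\tau Y\|^2\to\|\Pi^\perp U^\tau Y\|^2+\big\|\Pi g(U)B^{-1}1_{(g^*(\alpha),\infty)}(B)\Pi^\perp U^\tau Y\big\|^2 .
\end{equation}
No choice of $\ell$, even a data-dependent one, achieves a limiting error below the first term, and every choice with $\ell_q\le\ell=o(n)$ attains it.
\end{thm}

\subsection{The cost of overfitting in one-step prediction}\label{secOneStep}

For $Y=X$ and $\tau=1$, the second term in \eqref{eqMSE} reduces to a computation on the circle. Let $\varepsilon=\Pi^\perp x_1$ and $\sigma=\|\varepsilon\|$. If $\sigma=0$, both terms vanish, so assume $\sigma>0$.

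Because $x_1\in U\mP$ and $\mP\subseteq U\mP$, we have $\varepsilon\in U\mP\cap\mP^\perp$. Thus $U^j\varepsilon$ lies in $\mP$ for $j<0$ and in $\mP^\perp$ for $j\ge0$, and these vectors are mutually orthogonal. Their closed span reduces both $U$ and $\Pi$. The map $U^j\varepsilon/\sigma\mapsto e^{ij\theta}$ identifies it with $L^2(d\theta/2\pi)$. Under this identification, $\Pi^\perp$ is the projection $P_+$ onto the Hardy space $H^2$, $\Pi$ is $P_-=I-P_+$, and $B$ is the Toeplitz operator $B_g=P_+g|_{H^2}$. The limit in \eqref{eqMSE} is therefore $\sigma^2\Gamma(\alpha)$, where
\begin{equation}\label{eqGamma}
\Gamma(\alpha)=1+\big\|P_-\big(g\,B_g^{-1}1_{(g^*(\alpha),\infty)}(B_g)1\big)\big\|^2_{L^2(d\theta/2\pi)} .
\end{equation}

For $\eta\ge0$, factor $g+\eta=|h|^2$ with $h$ outer and $h(0)>0$. Then $h$ and $1/h$ are bounded, and $h(0)^2=\exp\int\log(g+\eta)\,d\theta/2\pi$. The function $V=1/(h(0)h)$ lies in $H^2$, and $(g+\eta)V=\bar h/h(0)$ has analytic part $1$. Hence
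\begin{equation}\label{eqWH}
(B_g+\eta)^{-1}1=V,\qquad P_-(gV)=\bar h/h(0)-1 .
\end{equation}
Taking $\eta=0$ gives $\Gamma(1)=\|h\|^2/h(0)^2$.

The coefficient of $e^{-i\theta}$ in $\bar h/h(0)$ is $\int\cos\theta\,\log(g+\eta)\,d\theta/2\pi$. So the identity
\[
\big\langle e^{-i\theta},g\,\varphi(B_g)1\big\rangle=\int\cos\theta\,\Big(\int_0^{g(\theta)}\varphi(\lambda)\,d\lambda\Big)\frac{d\theta}{2\pi}
\]
holds for $\varphi(\lambda)=1/(\lambda+\eta)$, $\eta>0$. By density it holds for all $\varphi\in C_0([0,\infty))$, and by bounded convergence for $\varphi(\lambda)=\lambda^{-1}1_{(g^*(\alpha),\infty)}(\lambda)$. Keeping only this Fourier coefficient in \eqref{eqGamma} gives a lower bound for $\Gamma(\alpha)$. We collect the conclusions.

\begin{thm}[overfitting law]\label{thmOneStep}
Assume (A1)--(A3), let $Y=X$, and let $\sigma^2$ be the one-step mean square error of the best predictor of degree $d$. If $\ell\ge\ell_q$ and $\ell/n\to\alpha$, then almost surely
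\[
\|f_{1,\ell,n}-UX\|^2\to\sigma^2\,\Gamma(\alpha).
\]
The continuous function $\Gamma$ in \eqref{eqGamma} depends on the dynamics only through the autocorrelation $\rho$, and
\[
\Gamma(0)=1,\qquad
\Gamma(1)=\frac{\int g\,d\theta/2\pi}{\exp\int\log g\,d\theta/2\pi},\qquad
\Gamma(\alpha)\ge1+\Big(\int\cos\theta\,\log^+\frac{g(\theta)}{g^*(\alpha)}\,\frac{d\theta}{2\pi}\Big)^2 .
\]
\end{thm}

By Jensen's inequality, $\Gamma(1)>1$ unless the signal is uncorrelated. If $g$ is strictly decreasing on $[0,\pi]$, integration by parts turns the last integral into $\pi^{-1}\int_0^{\pi\alpha}\sin\theta\,|g'|/g\,d\theta$, so that $\Gamma(\alpha)>1$ for every $\alpha>0$. For $1<\kappa<2$, the Kolmogorov--Szeg\H o formula \cite{GS58} gives $\sigma^2=\exp\int\log S\,d\theta/2\pi>0$. In that range, the entire error curve is determined by the power spectrum and the bandwidth.

\section{Extensions}\label{secExt}

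\subsection{Kernel ridge regression}

For fixed $\eta>0$, the ridge forecast $\sum_t((\bm K+\eta)^{-1}\bm y_\tau)_tk(\cdot,\omega_t)$ equals $T_n(\bm I-\eta(\bm K+\eta)^{-1})\bm y_\tau$. By \eqref{eqShift} and Lemma~\ref{lemLimit}, it converges almost surely in $L^2(\mu)$ to
\[
F_1\big(I-\eta(B+\eta)^{-1}\Pi^\perp\big)U^\tau Y=\big(\Pi-\Pi g(U)(B+\eta)^{-1}\Pi^\perp\big)U^\tau Y .
\]
By \eqref{eqWH}, its one-step error is $\sigma^2$ times the ratio of the arithmetic and geometric means of $g+\eta$. For a correlated signal with $\sigma>0$, no fixed ridge removes the bias. The excess error is $O(\eta^{-2})$ as $\eta\to\infty$.

\subsection{Non-symmetric Markov kernels}

Theorems~\ref{thmMain} and~\ref{thmOneStep} also hold for the diffusion maps normalization considered in \cite[Sections~4.2 and~5.2]{AG20}. There the kernel is $k(\omega,\omega')/(v_n(\omega)u_n^a(\omega'))$ for a fixed exponent $a$, where
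\[
u_n=\frac1n\sum_tk(\cdot,\omega_t),\qquad v_n=\frac1n\sum_tk(\cdot,\omega_t)\,u_n^{-a}(\omega_t).
\]
Let $\bm V$ and $\bm W$ be the diagonal matrices of the training values of $v_n$ and $u_n^a$. Truncating the biorthogonal eigenfunction expansion gives the forecast
\[
v_n^{-1}\,T_n(\bm V\bm W)^{1/2}\hat{\bm P}_\ell(\bm V\bm W^{-1})^{1/2}\bm y_\tau,
\]
where $\hat{\bm P}_\ell$ projects onto the leading eigenvectors of $\hat{\bm K}=(\bm V\bm W)^{-1/2}\bm K(\bm V\bm W)^{-1/2}$.

By \eqref{eqGram} below, $\bm K_{st}=e^{\beta\rho(s-t)}+o(1)$ uniformly, so $\bm V$ and $\bm W$ are $\bm I+o(1)$. Thus $\|\hat{\bm K}^{-1}-\bm K_0^{-1}\|\to0$, which is the only property of the truncated matrix used in Section~\ref{secError}. Finally, $v_n$ is bounded above and below by positive constants, and tends to $1$ in $L^2(\mu)$ by \eqref{eqGram} and \eqref{eqLin}. Since $\{F_\alpha U^\tau Y\}_{\alpha\in[0,1]}$ is compact in $L^2(\mu)$, the factor $v_n^{-1}$ does not affect the limit.

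\section{Applications}\label{secApps}

Both examples are coded by two-sided Bernoulli shifts, and in both $X$ is a H\"older function of the itinerary. So (A1) holds.

\subsection{Baker's map}\label{secBaker}

For $1/2<p<1$, let $\Phi$ act on the unit square, with Lebesgue measure, by
\[
\Phi(a,b)=\begin{cases}(a/p,\;pb),&a<p,\\ \big((1-a)/(1-p),\;1-(1-p)b\big),&a\ge p.\end{cases}
\]
Observe the contracting coordinate, $X=\sqrt{12}\,(b-1/2)$, and put $r=2p-1$. The past of the signal is a function of $b$, and averaging over $a$ gives $\BE[x_1\mid x_0,x_{-1},\ldots]=rx_0$. Hence $\rho(s)=r^{|s|}$, condition (A2) holds, and $\sigma^2=1-r^2$ is the intrinsic error for every $d$. The remainder symbol is a sum of Poisson kernels,
\[
g(\theta)=\sum_{m>d}\frac{\beta^m}{m!}\,\frac{1-r^{2m}}{|1-r^me^{i\theta}|^2},
\]
and is strictly decreasing on $[0,\pi]$. By Theorem~\ref{thmOneStep}, KAF with $\ell\ge\ell_q$ converges to the conditional expectation \emph{if and only if} $\ell/n\to0$.

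The loss can be large. Divided by $1-r^2$, the $m$-th Poisson kernel lies between $1/4$ and $4m/|1-e^{i\theta}|^2$, and tends to $m/|1-e^{i\theta}|^2$ as $r\to1$. Since $\int\log|1-e^{i\theta}|\,d\theta=0$, dominated convergence gives
\[
\lim_{r\to1}\sigma^2\,\Gamma(1)=\frac{e_d(\beta)}{\beta\,e_{d-1}(\beta)} .
\]
Take $d=1$ and $\epsilon=2$, which is the mean of $|X_q(\omega)-X_q(\omega')|^2/q$ over independent states. As $r\to1$ the optimal error tends to zero, while the error of the interpolating forecast tends to $(e-2)/(e-1)\approx0.42$ times the variance of the signal. This happens although the regression function is linear.

\subsection{Logistic map}

Let $\Omega$ be the dyadic solenoid, with Haar measure and characters $\chi_\xi$, $\xi\in\BZ[1/2]$. Let $U\chi_\xi=\chi_{2\xi}$ and $X=\sqrt2\,\mathrm{Re}\,\chi_1$. Then $x_{t+1}=\sqrt2\,(x_t^2-1)$, which is the fully chaotic logistic map in affine coordinates. The signal is uncorrelated, so there is no overfitting bias, and only the first term of \eqref{eqMSE} remains.

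The variable $x_\tau=\sqrt2\,\mathrm{Re}\,\chi_{2^\tau}$ is a polynomial of degree $2^\tau$ in $x_0$, so it lies in $\mP$ if $2^\tau\le d$. Every element of $\mP$ is composed of characters with $|\xi|\le d$, so $x_\tau\perp\mP$ if $2^\tau>d$. Uniformly for $\ell_q\le\ell\le n$, therefore,
\[
\|f_{\tau,\ell,n}-U^\tau X\|^2\to\begin{cases}0,&\tau<\log_2\kappa,\\1,&\tau>\log_2\kappa.\end{cases}
\]
One observation determines the future exactly, yet long windows reduce the predictability horizon to $\log_2(\log n/\log q)$. This quantifies the loss of skill anticipated in \cite{AG20}.

\section{Conclusions}\label{secConc}

With long delay windows, KAF has a deterministic limit all the way to interpolation. The length of the record fixes a polynomial degree, and the fraction of eigenfunctions retained fixes a bias through the operator $g(U)$. The bias comes from the correlation between neighboring training windows, which is why it is absent from the theory for independent samples. Asymptotically, the results give a simple rule: any number of eigenfunctions between $\binom{q+d}{d}$ and $o(n)$ is optimal.

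Several cases remain outside the argument. We have not treated integer $\kappa$, where we expect sampling fluctuations to survive in the limit, nor bandwidths that shrink with $q$. The theorems give no rate of convergence. For the Lorenz 63 flow, exponential decay of two-point correlations is known \cite{AM16}, but we have not verified (A1) and (A2), so the results apply to it only conditionally on those assumptions.

\appendix

\section{Random matrix estimates}\label{app}

We write $\xi\prec b$ if $\mu(|\xi|>q^\delta b)=O(q^{-N})$ for all $\delta,N>0$. Such bounds, when uniform, survive maxima over polynomially many variables. By the Borel--Cantelli lemma, $\xi\prec q^{-\gamma}$ with $\gamma>0$ implies $\xi\to0$ almost surely.

\subsection{Wick polynomials with matrix coefficients}

We call the argument positions of a Wick product its \emph{slots}. We use three standard identities \cite{GiS86}, all obtained by differentiating the generating function in \eqref{eqWick}:
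\begin{align}
x_{i_1}\cdots x_{i_j}&=\sum_{A}\wk(\bm i_A)\;\BE\prod_{r\notin A}x_{i_r},\label{eqW1}\\
\BE\big[\wk(\bm i^1)\cdots\wk(\bm i^m)\big]&=\sum_\pi\prod_{b\in\pi}\cum(x_i:i\in b),\label{eqW2}\\
\wk(\bm i)\,\wk(\bm i')&=\sum_{A,A'}\BE\big[\wk(\bm i_A)\wk(\bm i'_{A'})\big]\;\wk(\bm i_{A^c},\bm i'_{A'^c}).\label{eqW3}
\end{align}
Here $A$ and $A'$ are sets of slots. The partition $\pi$ ranges over partitions of all slots in which no block lies within a single factor.

The \emph{offsets} of a block are the differences between its indices and its first index. By stationarity, a product of cumulants in \eqref{eqW2} depends only on the offsets. By (A1), it is absolutely summable over them, with exponentially small tails.

For independent variables, bounds like the next one go back to Haagerup and Pisier \cite{HP93}; see also \cite{BLNH25}. The factorization in the proof is in the spirit of Buchholz \cite{Buch01}.

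\begin{lem}\label{lemChaos}
Let $\bm M=\sum_{\bm i\in\BZ^j}\bm M_{\bm i}\wk(\bm i)$ be a finite sum, where the $\bm M_{\bm i}$ are deterministic real matrices with $N$ rows. For a set $A$ of slots, let the flattening $\bm M^{[A]}$ have entry $(\bm M_{\bm i})_{ab}$ in row $(a,\bm i_A)$ and column $(b,\bm i_{A^c})$. Then, for every $m\ge1$,
\[
\BE\|\bm M\|^{2m}\le C_{j,m}\,N\,\max_A\|\bm M^{[A]}\|^{2m}.
\]
\end{lem}

\begin{proof}
Expand $\BE\tr(\bm M\bm M^\top)^m$ by \eqref{eqW2}, and fix $\pi$ and the offsets. It remains to bound the sum of $\tr(\bm M_{\bm i^1}\bm M_{\bm i^2}^\top\cdots\bm M_{\bm i^{2m}}^\top)$ over the first indices $z=(z_b)_{b\in\pi}$ of the blocks.

For $0\le r\le2m$, let $\pi_r$ consist of the blocks that meet both one of the first $r$ factors and one of the others. Then $\pi_0=\pi_{2m}=\emptyset$. Every block meeting the $r$-th factor belongs to $\pi_{r-1}\cup\pi_r$, because it also meets another factor.

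Define a matrix $\bm L_r$ as follows. Its rows are indexed by a row of the $r$-th factor together with values $z|_{\pi_{r-1}}$, and its columns by a column of that factor together with values $z|_{\pi_r}$. The entry is the corresponding entry of the $r$-th factor if the values agree on $\pi_{r-1}\cap\pi_r$, and zero otherwise. The sum in question is $\tr(\bm L_1\cdots\bm L_{2m})$, the trace of an $N\times N$ matrix.

Now $\bm L_r$ is a direct sum over the common values on $\pi_{r-1}\cap\pi_r$. A block in exactly one of $\pi_{r-1}$ and $\pi_r$ meets the $r$-th factor, so its value can be read off from $\bm i^r$. Each summand is therefore a submatrix of a flattening of $\bm M$ or $\bm M^\top$, namely the one whose row slots are those in blocks of $\pi_{r-1}$. Hence $\|\bm L_r\|\le\max_A\|\bm M^{[A]}\|$. Summing over the offsets and $\pi$ completes the proof.
\end{proof}

For scalar coefficients, the lemma gives
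\begin{equation}\label{eqHyper}
\Big\|\sum_{\bm i\in\BZ^j}a_{\bm i}\wk(\bm i)\Big\|_{L^{2m}(\mu)}\le C_{j,m}|a| .
\end{equation}
In our other applications, each entry of a flattening counts the elements of a finite set that carry a given row label and a given column label. Suppose that at most $\Nr$ elements share a row label and at most $\Nc$ share a column label. Then the Schur test bounds the norm of the flattening by $(\Nr\Nc)^{1/2}$.

\subsection{Proof of Proposition~\ref{propSampling}}\label{appSampling}

The matrix $\BE[\psi\psi^\top]$ can be singular or nearly singular, because the signal may satisfy polynomial relations. The first step shows that such relations essentially involve only monomials in which two of the times are close. There are few such monomials, and the second step uses this to bound the contribution of $q$ consecutive samples.

\paragraph*{Step 1: Well-separated coefficients are small} Suppose that $|a|\le1$ and $\|\psi\cdot a\|\le n^{-1/2}$, where $a=(a_0,\ldots,a_d)$ and each $a_j$ is a symmetric tensor. Call $\bm u\in\BZ^j$ \emph{$L$-separated} if its coordinates are pairwise more than $L$ apart. Let $a_j^{\rm sep}$ be the restriction of $a_j$ to the $3\sqrt q$-separated indices. We claim that
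\begin{equation}\label{eqSep}
|a_j^{\rm sep}|^2\le C(q^j/n+1/q),\qquad1\le j\le d .
\end{equation}

By \eqref{eqHyper}, the polynomial $p_j=\sum_{i\le j}\psi_i\cdot a_i$ satisfies $\|p_j\|\le n^{-1/2}+Cq^{-(j+1)/2}$. Let $b$ be a finitely supported unit vector on the $\sqrt q$-separated points of $\BZ^j$, and put $V=\sum b_{\bm u}\wk(-\bm u)$. Then $\|V\|\le C$. Expand $\BE[V\,\psi_i\cdot a_i]$, $i\le j$, by \eqref{eqW2}. Every block meets both factors, so for fixed offsets the sum over the first indices is at most $C|b||a_i|$ by Cauchy--Schwarz.

If a block contains two slots of $V$, some offset exceeds $\sqrt q/2$. These partitions contribute $O(e^{-c\sqrt q})$ in total. Any other partition has $j$ blocks, which forces $i=j$ and makes it a pairing. Consequently,
\[
\BE[Vp_j]=(j!\,\beta^j)^{1/2}q^{-j/2}\;b\cdot\mathsf Ca_j+O(e^{-c\sqrt q}),
\]
where $\mathsf C$ is convolution by $\rho^{\otimes j}$ on $\ell^2(\BZ^j)$. Taking the supremum over $b$, we see that the $\sqrt q$-separated part of $\mathsf Ca_j$ obeys the bound in \eqref{eqSep}. The rest of $\mathsf Ca_j$ has bounded norm, and is supported at distance at least $\sqrt q$ from the $3\sqrt q$-separated points. By (A1) and (A2), $1/S$ is analytic, so $\mathsf C^{-1}$ is convolution by an exponentially decaying kernel. Applying $\mathsf C^{-1}$ to the two parts proves \eqref{eqSep}.

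\paragraph*{Step 2: A stretch of $q$ samples} Let $\bm\Psi'$ and $\bm\Psi_j'$ consist of the first $q$ rows of $\bm\Psi$ and $\bm\Psi_j$, and let $\gamma=\min(1/2,\kappa-d)$. We show that
\begin{equation}\label{eqBlock}
\|\bm\Psi'\bm Q\|^2\prec q^{-\gamma}.
\end{equation}

For $j\ge1$, consider the columns of $\bm\Psi_j'$ indexed by a set $\mathcal N\subseteq\mathcal I^j$. Up to a factor $Cq^{-j/2}$, the flattenings of this submatrix count pairs $(t,\bm u)$. The row label consists of $t$ and some of the slot values $t-u_r$, and the column label consists of $\bm u$ and the other slot values. If the column label includes a slot, then $\Nc\le1$ and $\Nr\le|\mathcal N|$. Otherwise $\Nr\le1$ and $\Nc\le q$. By Lemma~\ref{lemChaos}, the squared norm of the submatrix is $\prec q^{-j}\max(|\mathcal N|,q)$.

For $\mathcal N=\mathcal I^j$ this bound is $1$. The set of indices that are not $3\sqrt q$-separated is empty for $j=1$. For $j\ge2$ it has size $O(q^{j-1/2})$, and the bound is $O(q^{-1/2})$.

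Now let $a=\bm Qv$ with $|v|\le1$. Then $|a|\le1$ and $\|\psi\cdot a\|\le n^{-1/2}$. Symmetrizing the $a_j$ preserves these bounds and does not change $\bm\Psi'a$. The constant term $a_0=\BE[\psi\cdot a]$ contributes a vector of squared norm at most $q/n$ to $\bm\Psi'a$. Split each other $a_j$ into $a_j^{\rm sep}$ and the remainder, and use \eqref{eqSep}. This gives $\|\bm\Psi'\bm Q\|^2\prec q^d/n+q^{-1/2}$, which is \eqref{eqBlock}.

\paragraph*{Step 3: The whole record} Fix $h\in\mathcal A$, and let $\xi=(\bm Q\psi,h/\sqrt n)$, so that $\|n\BE[\xi\xi^\top]\|\le C$. We claim that almost surely
\begin{equation}\label{eqConc}
\Big\|\sum_{t=1}^n\xi(\omega_t)\xi(\omega_t)^\top-n\BE[\xi\xi^\top]\Big\|\to0 .
\end{equation}
Cut $\{1,\ldots,n\}$ into consecutive intervals of length $q$, the last possibly shorter, and let $\bm A_b\succeq0$ be the part of the sum over the $b$-th interval. By \eqref{eqBlock} and stationarity, $\|\bm A_b\|\prec q^{-\gamma}$. Also, $\|\bm A_b\|$ is bounded deterministically by a power of $q$. So $\bm Z_b=\bm A_b-\BE\bm A_b$ satisfies
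\[
\sum_b\BE\bm Z_b^2\preceq\sum_b\BE\bm A_b^2\preceq q^{-\gamma/2}\sum_b\BE\bm A_b+O(q^{-1})\bm I\preceq Cq^{-\gamma/2}\bm I,
\qquad \BE\|\bm Z_b\|^{2m}\le C_mq^{-\gamma m}.
\]

Restrict $b$ to one residue class modulo $3$. Different $\bm Z_b$ then depend on the variables $x_t$ and $U^th$ in time ranges at least $q$ apart. The quantity $\BE\tr(\sum_b\bm Z_b)^{2m}$ is a combination of polynomially many moments of these variables, of bounded order and with polynomially bounded coefficients. By the moment--cumulant formula and (A1), each moment changes by $O(e^{-cq})$ if the time ranges are made independent.

For independent, centered, symmetric random matrices, the noncommutative Rosenthal inequality \cite{JX08} states that
\[
\BE\tr\Big(\sum_b\bm Z_b\Big)^{2m}\le C_m\Big[\tr\Big(\sum_b\BE\bm Z_b^2\Big)^m+\sum_b\BE\tr\bm Z_b^{2m}\Big],
\]
with $C_m$ independent of the dimension. Our trace moment is therefore $O(q^{C-\gamma m/2})$, with $C$ independent of $m$. For large $m$, Markov's inequality and the Borel--Cantelli lemma show that the sum over each residue class tends to zero. This proves \eqref{eqConc}.

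The upper left block of \eqref{eqConc} says that $\bm Q(\bm\Psi^\top\bm\Psi+\bm I)\bm Q=\bm I+o(1)$. This is \eqref{eqNormEq}, and it implies $\|\bm\Psi\bm Q\|\le1+o(1)$. The off-diagonal block says that $\bm Q\bm\Psi^\top\iota_nh=n\bm Q\,\BE[h\psi]+o(\sqrt n)$. If $W\in\mP^\perp$, then
\[
|n\bm Q\,\BE[h\psi]|=|n\bm Q\,\BE[(h-W)\psi]|\le\sqrt n\,\|h-W\| .
\]
Hence $\limsup n^{-1/2}|\bm Q\bm\Psi^\top\iota_nW|\le2\|h-W\|$ almost surely. Letting $h\to W$ along a sequence in $\mathcal A$ finishes the proof. \qed

\subsection{Proof of Proposition~\ref{propKernel}}\label{appKernel}

The Toeplitz structure comes from the following estimate.

\begin{lem}\label{lemHigh}
For each fixed $j>d$,
\[
\Big\|\bm\Psi_j\bm\Psi_j^\top-\frac{\beta^j}{j!}\big[\rho(s-t)^j\big]_{s,t=1}^n\Big\|\prec q^{-1/2}+(n/q^j)^{1/2}.
\]
\end{lem}

\begin{proof}
We may assume $q\le n\le q^j$. Apart from the factor $\beta^j/j!$, the $(s,t)$ entry of $\bm\Psi_j\bm\Psi_j^\top$ is
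\[
q^{-j}\sum_{\bm u\in\mathcal I^j}\wk(s-\bm u)\,\wk(t-\bm u).
\]
Call $s-u_r$ the left slots and $t-u_r$ the right slots. Apply \eqref{eqW3} and then \eqref{eqW2}. In each resulting term, some slots are \emph{contracted} into blocks, each containing a left and a right slot. The remaining \emph{free} slots form one Wick product.

Fix the blocks and their offsets. By Lemma~\ref{lemChaos} and Minkowski's inequality, it suffices to bound the flattenings of this term uniformly in the offsets. They equal $q^{-j}$ times matrices counting the triples $(s,t,\bm u)$ that have the prescribed offsets. The row label consists of $s$ and some free slots, and the column label of $t$ and the other free slots. There are three cases.

\emph{No slot is contracted.} Let the row label contain $a$ left and $b$ right slots. If $b=0$, then $\Nr\le nq^{j-a}$. If $b\ge1$, then $\bm u$ determines $t$, so $\Nr\le q^{j-a}$. In that case $t$ also has at most $q$ possible values, each of which fixes $b$ coordinates of $\bm u$, so $\Nr\le q^{j-b+1}$ as well. Symmetrically, $\Nc\le nq^b$ if $a=j$, and $\Nc\le q^b$ if $a<j$. Thus
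\[
\Nr\Nc\le\begin{cases}n^2,&b=0,\ a=j,\\ q^{j+1},&b\ge1,\ a<j,\\ nq^j,&\text{otherwise}.\end{cases}
\]
Each bound is at most $nq^j$, so the flattening has norm at most $(n/q^j)^{1/2}$.

\emph{Some slots are contracted and some are free.} Any block imposes a relation $t-s=u_{r'}-u_r+\text{const}$. So $\bm u$ and either one of $s,t$ determine the triple, and $\Nr,\Nc\le q^j$. Given $s$, or given $t$, the value of a free slot is an affine function of $\bm u$ whose linear coefficients sum to $-1$. Prescribing that value leaves at most $q^{j-1}$ choices of $\bm u$. One of the two labels contains a free slot, so $\Nr\Nc\le q^{2j-1}$, and the norm is at most $q^{-1/2}$.

\emph{All slots are contracted.} The partition that pairs $s-u_r$ with $t-u_r$ for every $r$ contributes exactly $\rho(s-t)^j$, after summation over its offsets. Every other partition prescribes some difference $u_r-u_{r'}$ with $r\ne r'$. This is clear if a block has two slots on the same side. Otherwise the partition is a pairing given by a permutation $\varsigma\ne\mathrm{id}$, and $t-s=u_{\varsigma(r)}-u_r+o_r$ for all $r$, where the $o_r$ are the offsets. Summing over $r$ determines $t-s$, and hence each $u_{\varsigma(r)}-u_r$. So $\Nr,\Nc\le q^{j-1}$, and the norm is at most $1/q$.
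\end{proof}

\paragraph*{Expansion of the kernel} Write $\langle\omega,\omega'\rangle_q=X_q(\omega)\cdot X_q(\omega')/q$. Then
\[
k(\omega,\omega')=\zeta(\omega)\,\tilde k(\omega,\omega')\,\zeta(\omega'),\qquad
\tilde k(\omega,\omega')=e^{\beta\langle\omega,\omega'\rangle_q},\qquad
\zeta(\omega)=e^{-\beta(\langle\omega,\omega\rangle_q-1)/2}.
\]
Since $\langle\omega_s,\omega_t\rangle_q-\rho(s-t)=q^{-1}\sum_{u\in\mathcal I}\wk(s-u,t-u)$, inequality \eqref{eqHyper} gives
\begin{equation}\label{eqGram}
\Delta:=\max_{s,t}|\langle\omega_s,\omega_t\rangle_q-\rho(s-t)|\prec q^{-1/2},\qquad \zeta-1\prec q^{-1/2}.
\end{equation}
Because $X$ is bounded, it also gives
\begin{equation}\label{eqLin}
\sup_{\omega'}\|\langle\cdot,\omega'\rangle_q\|_{L^{2m}(\mu)}\le C_mq^{-1/2}.
\end{equation}

By \eqref{eqW1}, $X_q^{\otimes m}$ is the tensor of Wick products of degree $m$, plus tensor products of lower-degree Wick tensors with the deterministic tensors $\BE X_q^{\otimes r}$, $r\ge1$. By \eqref{eqLin},
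\[
\big|q^{-r/2}\BE X_q^{\otimes r}\big|^2=\iint\langle\omega,\omega'\rangle_q^r\,d\mu(\omega)\,d\mu(\omega')\le Cq^{-r/2}.
\]
Put $J=2d+2$ and $\psi_+=(\psi_{d+1},\ldots,\psi_J)$, with sample matrix $\bm\Psi_+$. The vector $\big((\beta^m/(m!\,q^m))^{1/2}X_q^{\otimes m}\big)_{m\le J}$ is thus the image of $(\psi,\psi_+)$ under a deterministic matrix $\bm I+O(q^{-1/4})$. It follows that
\begin{equation}\label{eqExpand}
\tilde k(\omega,\omega')=(\psi,\psi_+)(\omega)\cdot\bm H\,(\psi,\psi_+)(\omega')+e_J(\beta\langle\omega,\omega'\rangle_q),\qquad\|\bm H-\bm I\|=O(q^{-1/4}),
\end{equation}
with $\bm H$ symmetric.

\paragraph*{The kernel matrix} The matrix $\bm E=[e_J(\beta\langle\omega_s,\omega_t\rangle_q)]$ is positive semidefinite by the Schur product theorem. Its entries differ from $e_J(\beta\rho(s-t))$ by at most $C\Delta(|\rho(s-t)|+\Delta)^J$. The row sums of these differences are $O(\Delta+n\Delta^{J+1})$, which tends to zero almost surely by \eqref{eqGram}. Together with Lemma~\ref{lemHigh}, this shows that almost surely
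\begin{equation}\label{eqToep}
\|\bm\Psi_+\bm\Psi_+^\top+\bm E-\bm R\|\to0 .
\end{equation}
In particular, $\bm\Psi_+$ and $\bm E$ are bounded. Let $\tilde{\bm K}=[\tilde k(\omega_s,\omega_t)]$. Since $\bm R\succeq\min g$, equations \eqref{eqExpand} and \eqref{eqToep} give
\begin{equation}\label{eqLoewner}
(1-o(1))\bm K_0\preceq\tilde{\bm K}\preceq(1+o(1))\bm K_0 .
\end{equation}
Moreover, $\bm K=\bm D\tilde{\bm K}\bm D$, where $\bm D=\mathrm{diag}(\zeta(\omega_t))=\bm I+o(1)$. Hence $\bm K$ is invertible for large $q$, and $\|\bm K^{-1}-\bm K_0^{-1}\|\to0$.

\paragraph*{The extension operator} The following estimates are uniform over $\|v\|_n\le1$. Put $c=\tilde{\bm K}^{-1}\bm D^{-1}v$ and $(a,a_+)=\bm H(\bm\Psi^\top c,\bm\Psi_+^\top c)$. By \eqref{eqExpand},
\begin{equation}\label{eqTn}
T_nv=\zeta\,\Big(\psi\cdot a+\psi_+\cdot a_++\sum_tc_t\,e_J(\beta\langle\cdot,\omega_t\rangle_q)\Big).
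\end{equation}
Put also $c^0=\bm K_0^{-1}v$ and $a^0=\bm\Psi^\top c^0$, so that $T_n^0v=\psi\cdot a^0$. We have $|\bm K_0^{1/2}c^0|=O(\sqrt n)$, and \eqref{eqLoewner} gives $|\bm K_0^{1/2}(c-c^0)|=o(\sqrt n)$. Consequently $c^0$ and $a^0$ are $O(\sqrt n)$, and
\[
c=c^0+o(\sqrt n),\qquad a=a^0+o(\sqrt n),\qquad a_+=\bm\Psi_+^\top c^0+o(\sqrt n).
\]
Compare the identities $\bm D^{-1}v=\bm\Psi a+\bm\Psi_+a_++\bm Ec$ and $v=\bm\Psi a^0+\bm Rc^0$. By \eqref{eqToep}, they imply $|\bm\Psi(a-a^0)|=o(\sqrt n)$. So \eqref{eqNormEq} yields $\|\psi\cdot a-T_n^0v\|\to0$.

The other two terms in \eqref{eqTn} are negligible in $L^2(\mu)$. By \eqref{eqHyper}, $\|\psi_+\cdot a_+\|=O((n/q^{d+1})^{1/2})$. By \eqref{eqLin}, the sum over $t$ has norm at most $Cq^{-(J+1)/2}\sum_t|c_t|=O(nq^{-d-3/2})$.

It remains to remove the factor $\zeta$. It is bounded, and $|\zeta-1|\le q^{-1/4}$ outside a set whose measure is $O(q^{-N})$ for every $N$. The function $T_n^0v$ is bounded in $L^2(\mu)$ by \eqref{eqBound}, which relies only on Proposition~\ref{propSampling}, and its supremum is bounded by a power of $q$. Therefore $\|(\zeta-1)T_n^0v\|\to0$, and the proposition follows. \qed

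\end{document}
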